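\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tfe}{T_{\mathrm{FE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hR}{\widehat{R}_T}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\wfa}{\textsc{WFA}}
\newcommand{\klh}{\textsc{KLUCB-H}}

\title{On the Fragility of Optimal Bandit Policies with Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
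We ask whether free exploration protects a bandit policy against rare runs with very large regret. In the model of Hou, Zhong and Tan, the first $c\ln T$ pulls are not charged. Without such pulls, Fan and Glynn showed that optimal expected regret forces a heavy polynomial tail. We find the best tail exponent of a policy whose expected regret matches the free-exploration oracle, for every regular one-parameter exponential family, every instance and every $c$. When the best arm is unique, the exponent stays at the Fan--Glynn value up to a critical budget that does not depend on that arm's mean. For Gaussian rewards, this is the budget needed to save all regret \emph{after the best arm is deleted}. A single policy improves the exponent on every instance whose critical budget is exceeded. In contrast, with three or more arms, no oracle-matching policy that deploys KL-UCB on the pooled data improves it at any budget. Free exploration also creates an adaptation problem, which we study for $L$ Gaussian arms. If $L\le3$, one policy attains the best exponent on all instances. As $L\to\infty$, the smallest worst-case factor that one policy must lose is $(\chi+o(1))L^{1/3}$, with an explicit constant $\chi\approx0.26$.
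\end{abstract}

\section{Introduction}

We study the distribution of the regret in a stochastic bandit problem that begins with a Free Exploration (FE) phase and continues with a Regret Accumulation (RA) phase. The model is due to \citet{hou}. They identify $\Theta(\ln T)$ as the relevant size of the FE budget. They also describe an oracle that spends this budget on the worst arms first, giving each the number of pulls required by the bound of \citet{lai}.

Their notion of reliability concerns the regret \emph{saved}: an $(\alpha,\beta)$-probably saving policy collects a fraction $\alpha$ of the oracle's saving with probability $1-O(T^{-\beta})$. The regret \emph{incurred} in deployment is controlled only in expectation. These are different risks. Losing the entire saving costs $O(\ln T)$, whereas abandoning the best arm costs $\Theta(T)$. Without free exploration, an optimal policy for Gaussian arms suffers linear regret with probability $T^{-1+o(1)}$, essentially the most that Markov's inequality allows \citep{fan}. Extra exploration lightens this tail but raises the mean. Free pulls seem to offer the first effect without the second, so we ask:
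\begin{quote}
\emph{How much free exploration does a policy with optimal expected regret need before its regret tail becomes lighter, and how light can the tail be?}
\end{quote}

\subsection{Motivating Examples}

Consider a product test with three variants and unit-variance Gaussian rewards. A natural way to size the trial is to choose the smallest $c$ for which the oracle saves all regret. Our results show that this choice says little about the tail.

\smallskip\noindent\textbf{A clear winner.} For the means $(1,0.1,0)$, all regret can be saved to first order once $c\ge4.47$. Yet for every $c\le200$, every policy that matches the oracle on all instances has linear regret here with probability $T^{-1+o(1)}$. If the winner happens to look very poor, such a policy must spend the trial separating the other two variants.

\smallskip\noindent\textbf{A close race.} For the means $(1,0.9,0)$, saving all regret requires $c\ge202$. The tail can nevertheless be improved as soon as $c>2.47$.

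\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
FE budget & RA policy & Best tail exponent\\
\midrule
None & Any & $\rho_0$ \citep{fan}\\
$0<c\le c^\dagger$ & Any & $\rho_0$ (Theorem~\ref{thm:threshold})\\
$c>c^\dagger$ & Any & $\rho_c^*>\rho_0$ (Theorems~\ref{thm:exact} and~\ref{thm:threshold})\\
Any $c>0$ & \klh, $L\ge3$ & At most $\rho_0$ (Theorem~\ref{thm:klucb})\\
\bottomrule
\end{tabular}
\caption{Regret tails of policies with optimal expected regret, when the best arm is unique. Exponent $\rho$ means that linear regret has probability $T^{-\rho+o(1)}$.}
\end{table}

\subsection{Main Contributions}

We call a policy \emph{fully saving} if its expected regret matches the oracle's to first order on every instance.

\begin{itemize}
\item We determine the best tail exponent $\rho_c^*$ of a fully saving policy (Theorem~\ref{thm:exact}) and the critical budget $c^\dagger$ above which it exceeds the Fan--Glynn exponent $\rho_0$ (Theorem~\ref{thm:threshold}). One policy improves on $\rho_0$ wherever any fully saving policy can.

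\item We show that the history-aware policy \klh{} of \citet{hou} cannot deliver this improvement when $L\ge3$. Whatever FE policy makes it fully saving, and however large $c$ is, its exponent is at most $\rho_0$ (Theorem~\ref{thm:klucb}).

\item For Gaussian rewards, we construct a single policy that attains $\rho_c^*$ on all instances when $L\le3$. For large $L$ no such policy exists, and we find the unavoidable loss, $(\chi+o(1))L^{1/3}$, including its constant (Theorem~\ref{thm:adapt}).
\end{itemize}

\subsection{Related Works}

Our model, the oracle and \klh{} come from \citet{hou}, who do not study the tail of the incurred regret. \citet{degenne18} bound the expected regret when free observations arrive throughout the horizon.

Regret deviations were studied by \citet{audibert} and \citet{salomon}. The closest work to ours is \citet{fan}. Without free exploration, they show that an optimal anytime policy has tail exponent at most $\rho_0$, and that KL-UCB attains this value. Thus no adaptation problem arises in their setting. They also show how extra exploration lightens the tail at the price of a larger mean. \citet{panda} extend the upper bounds to nonparametric classes. \citet{simchi} and \citet{gupta} obtain lighter tails for policies with larger expected regret. We instead keep the optimal expected regret and vary the FE budget.

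Two of our tools are borrowed. Proposition~\ref{prop:converse} is a change of measure of the kind used by \citet{graves} and \citet{fan}, combined with a count of free pulls. Our algorithm estimates the instance, follows a plan, and falls back to heavier exploration if the data contradict the estimate. This design follows \citet{lattimore}; see also \citet{jin}. The main work lies in what the FE constraint makes of these tools.

Theorem~\ref{thm:adapt} has a counterpart in fixed-budget best arm identification, where a single algorithm loses a factor of order $\ln L$ in the error exponent \citep{carpentier,degenne23}. In our problem the loss is polynomial in $L$.

\section{Problem Formulation}\label{sec:form}

\paragraph{Notations:} Rewards come from a known one-parameter natural exponential family with an open parameter space, such as the Bernoulli or unit-variance Gaussian family. We index the family by its mean, which ranges over an open interval $I$. Let $\theta(a)$ be the natural parameter and $D(a,b)$ the Kullback--Leibler divergence. The function $D$ is smooth, is convex in its first argument, and increases strictly as either argument moves away from the other. It satisfies
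\begin{equation}\label{eq:three}
D(z,b)=D(z,a)+D(a,b)+(a-z)\big(\theta(b)-\theta(a)\big).
\end{equation}
Let $\bar X$ be the average of $s$ samples with mean $b$. For compact intervals $K\subset I$ and $0<\eta\le1$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\PP(\bar X\in K)\le e^{-s\min_{z\in K}D(z,b)},\qquad
\PP(|\bar X-b|>\eta)\le2e^{-\kappa s\eta^2},
\end{equation}
where $\kappa>0$ depends only on $b$.

An instance is a non-constant vector of means $\mu\in I^L$, and $\Lambda$ is the set of instances. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $\Delta_{\min}$ be the smallest positive gap and $\cS(\mu)$ the set of suboptimal arms. Define
\[
w_i(\mu)=\frac1{D(\mu_i,\mu^*)}\quad(i\in\cS(\mu)),\qquad H(\mu)=\sum_{i\in\cS(\mu)}w_i(\mu).
\]
We sometimes sort the means for the analysis. The policy does not know their order.

Put $\ell=\ln T$ and $\Tfe=\lfloor c\ell\rfloor$, where $c>0$ is fixed. A policy $\pi$ may be randomized and may depend on $T$ and $c$. It pulls arm $i_t$ in round $t$, and $N_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds. The incurred pseudo-regret is the random variable
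\[
\hR=\sum_{t=\Tfe+1}^T\Delta_{i_t}.
\]

We use two known results. First, if $\E_\mu\hR=o(T^p)$ for all $p>0$ and all $\mu\in\Lambda$, then
\begin{equation}\label{eq:lr}
\liminf_{T\to\infty}\E_\mu N_i(T)/\ell\ge w_i(\mu)\qquad\text{for all }\mu\in\Lambda,\ i\in\cS(\mu).
\end{equation}
This is the bound of \citet{lai}; see \citet[Section~5.1]{hou} for the present setting. Second, for all instances $\lambda,\mu$ and every event $A$ determined by the $T$ rounds,
\begin{equation}\label{eq:com}
\sum_i\E_\lambda N_i(T)\,D(\lambda_i,\mu_i)\ \ge\ \mathrm{d}\big(\PP_\lambda(A),\PP_\mu(A)\big)\ \ge\ \PP_\lambda(A)\ln\frac1{\PP_\mu(A)}-\ln2,
\end{equation}
where $\mathrm d$ is the binary divergence \citep[Lemma~1]{kaufmann}.

\section{Fully Saving Policies and Their Tail Exponents}\label{sec:class}

The oracle of \citet{hou} needs $w_i\ell$ pulls of each suboptimal arm and assigns the free pulls to the largest gaps first. To first order, it therefore pays for $(\sum_{i:\Delta_i>s}w_i-c)_+\,\ell$ pulls of arms whose gap exceeds $s$. Its regret constant is
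\begin{equation}\label{eq:oracle}
\mathfrak R^*(\mu)=\int_0^\infty\Big(\sum_{i:\Delta_i>s}w_i(\mu)-c\Big)_+\,\mathrm ds .
\end{equation}
This is the Lai--Robbins constant minus the oracle's saving. It vanishes exactly when $c\ge H(\mu)$.

\begin{definition}[Fully Saving Policies]
A policy is \emph{fully saving} if $\limsup_{T\to\infty}\E_\mu\hR/\ell\le\mathfrak R^*(\mu)$ for every $\mu\in\Lambda$.
\end{definition}

\begin{definition}[Tail Exponent]
Fix a sequence $x_T$ with $\ell^3\le x_T=o(T)$. The \emph{tail exponent} of $\pi$ on $\mu$ is
\[
\rho(\pi,\mu)=\liminf_{T\to\infty}\frac{-\ln\PP_\mu(\hR>x_T)}{\ln T}.
\]
\end{definition}

All our results hold for every such sequence. Large regret occurs when the data imitate an instance whose best arms are in fact suboptimal.

\begin{definition}[Decoys]
An instance $\lambda$ is a \emph{decoy} for $\mu$, written $\lambda\in\cD(\mu)$, if $\lambda^*<\mu^*$ and $\lambda_j=\mu_j$ for every $j\notin\cS(\lambda)$. Its \emph{cost} is
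\[
J(\lambda,\mu)=\sum_{i\in\cS(\lambda)}\frac{D(\lambda_i,\mu_i)}{D(\lambda_i,\lambda^*)}.
\]
\end{definition}

Every arm with $\mu_i>\lambda^*$ belongs to $\cS(\lambda)$. Every arm of $\cS(\lambda)$ with $\mu_i\ge\lambda^*$ contributes at least $1$ to the cost. In particular, $J\ge1$. The optimal exponent will be the least cost of a decoy that absorbs the whole budget:
\begin{equation}\label{eq:rhostar}
\rho_c^*(\mu)=\inf\big\{J(\lambda,\mu):\ \lambda\in\cD(\mu),\ H(\lambda)\ge c\big\}.
\end{equation}
This is finite, because $H(\lambda)\to\infty$ as any suboptimal $\lambda_i$ rises to $\lambda^*$.

When $H(\lambda)<c$, some free pulls are left over. Their placement does not affect the first-order expected regret, but it does affect the tail.

\begin{definition}[Allocation Rules]
An \emph{allocation rule} $n$ assigns to each $\lambda\in\Lambda$ numbers $n_i(\lambda)\ge w_i(\lambda)$, $i\in\cS(\lambda)$, with sum $\max\{c,H(\lambda)\}$. It is \emph{continuous} if it is continuous on each set $\{\lambda:\cS(\lambda)=S\}$. We put
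\[
V_n(\lambda,\mu)=\sum_{i\in\cS(\lambda)}n_i(\lambda)D(\lambda_i,\mu_i),\qquad
\rho_n(\mu)=\inf_{\lambda\in\cD(\mu)}V_n(\lambda,\mu).
\]
\end{definition}

If $H(\lambda)\ge c$, then $n(\lambda)=w(\lambda)$. Hence $\rho_n\le\rho_c^*$ for every rule. Two continuous rules will recur.
\begin{itemize}
\item The rule \emph{favoring arm $q$} gives the whole surplus $(c-H(\lambda))_+$ to $q$ if $q\in\cS(\lambda)$, and otherwise to the first arm of $\cS(\lambda)$.
\item The \emph{proportional rule} is $n_i=\max\{1,c/H\}\,w_i$. For this rule, $V_n=\max\{1,c/H\}\,J$.
\end{itemize}

\section{Upper Bound on the Regret Tail}\label{sec:upper}

Algorithm~\ref{alg}, \textsc{Worst First with Audit} (\wfa), turns a continuous rule into a policy. It uses the tolerance $\eta=\ell^{-1/8}$ and a slowly growing integer $k=k(T)$, chosen in Appendix~\ref{app:upper} independently of the instance. Fix compact intervals $I_1,I_2,\ldots$ with union $I$, each contained in the interior of the next. Let $\Lambda_k$ be the set of instances in $I_k^L$ whose positive gaps are all at least $1/k$.

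\begin{algorithm}[ht]
\caption{\textsc{Worst First with Audit}, $\wfa(n)$}\label{alg}
\begin{enumerate}\itemsep1pt
\item \textbf{Pilot.} Pull each arm $\lceil\sqrt\ell\rceil$ times. Form $\hl$ from the empirical means by raising to the maximum every entry that is less than $1/k$ below it. If $\hl\notin\Lambda_k$, go to Step~5.
\item \textbf{Worst first.} In increasing order of $\hl_i$, pull each $i\in\cS(\hl)$ another $\lceil n_i(\hl)\ell\rceil$ times.
\item \textbf{Leaders.} Pull each $j\notin\cS(\hl)$ another $\lceil\ell^2\rceil$ times.
\item \textbf{Audit.} If, for every arm $i$, the average of its samples from Steps~2--3 is within $\eta$ of $\hl_i$, commit to the first arm outside $\cS(\hl)$ until time $T$. Otherwise, go to Step~5.
\item \textbf{Fallback.} Pull each arm another $\lceil\ell^2\rceil$ times. Commit to the arm with the largest average on these new samples.
\end{enumerate}
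\end{algorithm}

The first $\Tfe$ rounds of this schedule are the FE phase. Because of the audit, misleading data can cause a wrong commitment only by imitating one instance throughout.

\begin{proposition}\label{prop:upper}
For every continuous rule $n$, the policy $\wfa(n)$ is fully saving, and $\rho(\wfa(n),\mu)\ge\rho_n(\mu)$ for every $\mu\in\Lambda$.
\end{proposition}

We prove Proposition~\ref{prop:upper} in Appendix~\ref{app:upper}. In particular, fully saving policies exist.

\section{Lower Bound and Asymptotic Optimality}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}.

\subsection{The Optimal Exponent}

No fully saving policy does better than an allocation rule.

\begin{proposition}\label{prop:converse}
For every fully saving policy $\pi$ there is a rule $n$, not necessarily continuous, such that $\rho(\pi,\mu)\le\rho_n(\mu)$ for all $\mu\in\Lambda$.
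\end{proposition}

\begin{theorem}[Optimal Tail Exponent]\label{thm:exact}
Let $\mu\in\Lambda$.

\noindent(i) Every fully saving policy satisfies $\PP_\mu(\hR\ge\Delta_{\min}T/3)\ge T^{-\rho_c^*(\mu)-o(1)}$.

\noindent(ii) If arm $q$ is optimal in $\mu$, then \wfa{} with the rule favoring $q$ satisfies $\PP_\mu(\hR>x_T)=T^{-\rho_c^*(\mu)+o(1)}$.

\noindent Hence $\rho_c^*(\mu)$ is the maximum of $\rho(\pi,\mu)$ over fully saving policies.
\end{theorem}

For $p>\rho_c^*(\mu)$, the $p$th moment of the regret therefore grows polynomially under every fully saving policy. For $p<\rho_c^*(\mu)$, it is at most polylogarithmic under the policy in~(ii), as one sees by taking $x_T=\ell^3$. That policy is fully saving on every instance, but its tail guarantee in~(ii) requires the favored arm to be optimal. Section~\ref{sec:adapt} measures the loss when one policy must serve all instances.

\subsection{The Critical Budget}

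For an instance with $\mu_1>\mu_2\ge\dots\ge\mu_L$, define
\begin{equation}\label{eq:crit}
\rho_0(\mu)=\inf_{z\in I,\,z<\mu_2}\frac{D(z,\mu_1)}{D(z,\mu_2)},\qquad
c^\dagger(\mu)=\lim_{z\downarrow\inf I}\frac1{D(z,\mu_2)}+\sum_{i:\mu_i<\mu_2}\frac1{D(\mu_i,\mu_2)}.
\end{equation}
The first quantity is the exponent of \citet[Theorem~1]{fan}. The second is the value of $H$ after the best mean is moved to the bottom of $I$.

\begin{theorem}[Critical Budget]\label{thm:threshold}
Let $\mu$ have a unique best arm.

\noindent(i) If $c\le c^\dagger(\mu)$, then $\rho_c^*(\mu)=\rho_0(\mu)$.

\noindent(ii) If $c>c^\dagger(\mu)$, then $\rho_c^*(\mu)\ge\rho(\pi,\mu)>\rho_0(\mu)$, where $\pi$ is \wfa{} with the proportional rule.
\end{theorem}

The policy in~(ii) uses no information about $\mu$. For unit-variance Gaussian rewards,
\[
\rho_0=1,\qquad c^\dagger=\sum_{i:\mu_i<\mu_2}\frac2{(\mu_2-\mu_i)^2}.
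\]
For Bernoulli rewards, $\rho_0=\ln(1-\mu_1)/\ln(1-\mu_2)$, and the limit in \eqref{eq:crit} equals $-1/\ln(1-\mu_2)$.

The mean and the tail thus have separate phase transitions, at $H(\mu)$ and $c^\dagger(\mu)$. The examples in the introduction show that either can come first.

\subsection{Pooled Confidence Bounds Do Not Benefit}

Let the rewards be Bernoulli or unit-variance Gaussian, and put $D^+(a,b)=D(a,b)\mathbf 1\{a<b\}$. In round $t>\Tfe$, \klh{} pulls an arm that maximizes the KL-UCB index \citep{garivier}
\[
U_i(t)=\sup\big\{b\in I:\ N_i(t-1)\,D^+(\hat\mu_i,b)\le\ln t+3\ln\ln t\big\}.
\]
Here $\hat\mu_i$ is the average of all earlier rewards of arm $i$, including the free ones. An unpulled arm has index $\sup I$. \citet[Section~4.2]{hou} show that, for Bernoulli rewards, this policy makes asymptotically optimal use of any FE history as far as expected regret is concerned.

\begin{theorem}\label{thm:klucb}
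Let the rewards be Bernoulli or unit-variance Gaussian, and let $L\ge3$ and $c>0$. If a fully saving policy $\pi$ uses \klh{} in the RA phase, then $\rho(\pi,\mu)\le\rho_0(\mu)$ for every $\mu$ with a unique best arm.
\end{theorem}

The reason is that, on a hard instance, a fully saving policy gives the best arm only $o(\ln T)$ free pulls. A few lucky samples can therefore make the third arm look slightly better than the second, at no cost in the exponent. The resulting false race absorbs any budget. The RA phase corrects the third arm's mean, but \klh{} does not treat this correction as a reason to revisit other arms. The audit in \wfa{} does.

\section{One Policy for All Gaussian Instances}\label{sec:adapt}

In this section the rewards are unit-variance Gaussian. The proofs are in Appendix~\ref{app:gauss}. We first evaluate the optimal exponent in three cases.

\begin{corollary}\label{cor:gauss}
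(i) For two arms with gap $\Delta$, $\ \rho_c^*=(1+\Delta\sqrt{c/2})^2=(1+\sqrt{c/H})^2$.

\noindent(ii) For a two-valued instance with $L_{\mathrm g}$ good arms, at least two bad arms and gap $\Delta$,
\[
\rho_c^*=L_{\mathrm g}-1+\min\big\{2,\ (1+\Delta\sqrt{c/2})^2\big\}.
\]
(iii) If all means are distinct, then $\rho_c^*/c\to\frac12\min_{i\ne j}(\mu_i-\mu_j)^2$ as $c\to\infty$.
\end{corollary}

With two arms, a polylogarithmic second moment is available once $c/H>(\sqrt2-1)^2\approx0.172$. On the two-valued instances in~(ii), the type emphasized by \citet{hou}, no value of $c$ raises the exponent above $L_{\mathrm g}+1$. By~(iii), the tail at large budgets is governed by the closest pair of arms, even if they are the two worst.

We now define the \emph{price of adaptation}
\[
\Gamma_L=\inf_{\pi\text{ fully saving}}\ \sup_{\mu\in\Lambda}\ \frac{\rho_c^*(\mu)}{\rho(\pi,\mu)}.
\]
Let $\varphi\approx0.9674$ be the root of $\tan\varphi=3\varphi/2$ in $(0,\pi/2)$, and put
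\[
\chi=(3\varphi/4)^{2/3}\cos^2\varphi\approx0.26 .
\]

\begin{theorem}[Price of Adaptation]\label{thm:adapt}
Let $c>0$.

\noindent(i) If $L\le3$, there is a fully saving policy with $\rho(\pi,\mu)=\rho_c^*(\mu)$ for all $\mu\in\Lambda$.

\noindent(ii) As $L\to\infty$, $\ \Gamma_L=(\chi+o(1))L^{1/3}$. \wfa{} with the proportional rule attains this asymptotic value.
\end{theorem}

For three arms, the optimal rule divides the surplus so that $n_i\Delta_i-\sqrt{2n_i}$ is the same for the two apparently suboptimal arms.

The hard instances in~(ii) have a ladder of $\Theta(L^{1/3})$ well-separated arms above a large cluster of equal arms. The spacing makes every decoy that absorbs the budget cost $\Omega(L^{1/3})$. However, the best arm can hide in the cluster. Surplus pulls then remain, but the policy cannot tell which arm of the cluster should receive them. The upper bound shows that no other arrangement is asymptotically worse.

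\section{Conclusions and Future Works}

\noindent\textbf{Conclusions.} Free exploration can lighten the regret tail without raising the first-order expected regret. When the best arm is unique, it does so exactly when the budget exceeds a threshold set by the suboptimal arms. With three or more arms, deploying KL-UCB on the pooled data forfeits the improvement. With many Gaussian arms, not knowing where to place the surplus costs a factor $(\chi+o(1))L^{1/3}$ in the exponent.

\smallskip\noindent\textbf{Future Works.} We have not determined the smallest $L$ with $\Gamma_L>1$, or the price of adaptation for other families. Our results are asymptotic and assume a known horizon, and \wfa{} is not tuned for moderate $T$. Finite-time versions and deviations of order $\ln T$ remain open.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\paragraph{Choice of $k$.} The set $\Lambda_k$ is a finite union of compact pieces on which $\cS$ is constant. Let $\omega_k$ be a common modulus of continuity of $n$ on these pieces, in the maximum norm. Choose $B_k\ge1$ such that $1/B_k\le w_i\le n_i\le B_k$ on $\Lambda_k$, and such that on $I_k^2$ the function $D$ is at most $B_k$ and is $B_k$-Lipschitz in its first argument. For fixed $k$ and all large $T$,
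\begin{equation}\label{eq:k}
B_{k+1}\le\ln\ell,\qquad B_{k+1}\,\omega_{k+1}(2\eta)\le\frac1k,\qquad
2\eta\le\min\Big\{\frac1k-\frac1{k+1},\ \operatorname{dist}(I_k,\mathbb R\setminus I_{k+1})\Big\}.
\end{equation}
We can therefore choose $k=k(T)\to\infty$ so that \eqref{eq:k} holds for all large $T$. Write $B=B_{k+1}$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $\mu$ and take $T$ large, so that in particular $\mu\in I_k^L$. The algorithm commits within $O(\ell^2)$ rounds. Let $W$ be the event that it commits to a suboptimal arm. Then $\{\hR>x_T\}\subseteq W$.

\emph{Step 1: wrong commitments.} By \eqref{eq:chernoff}, the fallback selects a suboptimal arm with probability $e^{-\Omega(\ell^2)}$. Now condition on a pilot outcome $\hl\in\Lambda_k$ for which the first arm outside $\cS(\hl)$ is suboptimal under $\mu$. Given the pilot, Steps~2--3 use fixed numbers of independent samples. We bound the probability of passing the audit, uniformly in $\hl$.

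If some $j\notin\cS(\hl)$ has $|\mu_j-\hl^*|>2\eta$, this probability is at most $2e^{-\kappa\ell^{7/4}}$.

Otherwise, all arms outside $\cS(\hl)$ have true means within $4\eta$ of each other. For large $T$ they share one mean $a$, and $a<\mu^*$. Let $\lambda$ be $\hl$ with these entries replaced by $a$. By \eqref{eq:k}, $\lambda\in\Lambda_{k+1}$ and $\cS(\lambda)=\cS(\hl)$. Hence $\lambda\in\cD(\mu)$. Applying \eqref{eq:chernoff} to each arm of $\cS(\hl)$ shows that the audit is passed with probability at most $e^{-\ell E}$, where
\[
E=\sum_{i\in\cS(\hl)}n_i(\hl)D(\hl_i,\mu_i)-LB^2\eta .
\]
We bound $E$ in two ways. Replacing $n(\hl)$ by $n(\lambda)$ and using \eqref{eq:k} gives
\[
E\ge V_n(\lambda,\mu)-L/k-LB^2\eta\ge\rho_n(\mu)-o(1).
\]
Alternatively, keep only the term of an arm $q$ that is optimal in $\mu$. Since $\hl_q<\hl^*<\mu^*$, identity \eqref{eq:three} gives $D(\hl_q,\mu^*)\ge D(\hl_q,\hl^*)+D(\hl^*,\mu^*)$. Also $\hl^*\le\mu^*-\Delta_{\min}/2$. Therefore
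\[
E\ge1+D(\hl^*,\mu^*)/B-LB^2\eta\ge1+\Omega(1/\ln\ell).
\]
Together, these estimates yield
\begin{equation}\label{eq:W}
\PP_\mu(W)\le T^{-\rho_n(\mu)+o(1)}\qquad\text{and}\qquad T\,\PP_\mu(W)\to0 .
\end{equation}
The first of them proves the tail bound.

\emph{Step 2: expected regret.} Let $G$ be the event that all pilot averages, and all averages from Steps~2--3, are within $\eta/2$ of the true means. For large $T$, the condition on the pilot implies $\hl\in\Lambda_k$, $\cS(\hl)=\cS(\mu)$ and $\|\hl-\mu\|_\infty\le\eta/2$. Each average uses at least $\sqrt\ell$ samples, so $\PP_\mu(G^c)\le e^{-\Omega(\ell^{1/4})}$. By \eqref{eq:W},
\[
\E_\mu[\hR\mathbf 1_{G^c}]\le O(\ell^2)\,\PP_\mu(G^c)+O(T)\,\PP_\mu(W)\to0.
\]
On $G$ the audit is passed, and only optimal arms are pulled after Step~2. The pilot takes $o(\ell)$ rounds, and for large $T$ Step~2 visits the arms in non-increasing order of their true gaps. By continuity of $n$, the number of charged pulls of arms with gap above $s$ is at most
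\[
\Big(\sum_{i:\Delta_i>s}n_i(\mu)-c\Big)_+\ell+o(\ell),
\]
uniformly on $G$ and in $s\ge0$. We may replace $n$ by $w$ here: they are equal if $H(\mu)\ge c$, and otherwise both positive parts vanish. Integrating over $0\le s\le\max_i\Delta_i$ gives $\hR\le\mathfrak R^*(\mu)\ell+o(\ell)$ on $G$.
\end{proof}

\section{Proofs of the Lower Bounds and the Critical Budget}\label{app:lower}

\begin{lemma}\label{lem:count}
Let $\pi$ be fully saving and $\lambda\in\Lambda$. Let $Z=\sum_{j\notin\cS(\lambda)}N_j(\Tfe)$. The vector
\[
\ell^{-1}\big((\E_\lambda N_i(T))_{i\in\cS(\lambda)},\ \E_\lambda Z\big)
\]
stays bounded as $T\to\infty$, and every limit point $(m,\zeta)$ satisfies
\[
m_i\ge w_i(\lambda)\quad(i\in\cS(\lambda)),\qquad\sum_im_i+\zeta\le\max\{c,H(\lambda)\}.
\]
In particular, if $H(\lambda)\ge c$, the vector converges to $(w(\lambda),0)$.
\end{lemma}

\begin{proof}
All gaps in this proof are those of $\lambda$. Boundedness follows from $\E_\lambda\hR=O(\ell)$ and $\Tfe\le c\ell$. The inequality $m\ge w$ is \eqref{eq:lr}. At most $c\ell-Z$ free pulls go to suboptimal arms, so
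\[
\hR\ge\int_0^{\max_i\Delta_i}\Big(\sum_{i:\Delta_i>s}N_i(T)+Z-c\ell\Big)_+\mathrm ds .
\]
Take expectations, apply Jensen's inequality and pass to the limit. This gives
\[
\mathfrak R^*(\lambda)\ge\int_0^{\max_i\Delta_i}\Big(\sum_{i:\Delta_i>s}m_i+\zeta-c\Big)_+\mathrm ds .
\]
The integrand is at least the one in \eqref{eq:oracle}, so the two agree almost everywhere. For $s<\Delta_{\min}$ this says $(\sum_im_i+\zeta-c)_+=(H(\lambda)-c)_+$, which proves the claim.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:converse} and Theorem~\ref{thm:exact}}

Let $\pi$ be fully saving and $\lambda\in\cD(\mu)$. Put $A=\{\sum_{i\in\cS(\lambda)}N_i(T)\le T/2\}$. By Lemma~\ref{lem:count} and Markov's inequality, $\PP_\lambda(A)\to1$. On $A$, the regret under $\mu$ is at least $(\mu^*-\lambda^*)(T/2-\Tfe)$, which exceeds $\Delta_{\min}(\mu)T/3$ for large $T$. The instances $\lambda$ and $\mu$ agree outside $\cS(\lambda)$. Hence \eqref{eq:com} gives
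\begin{equation}\label{eq:tail}
\frac{-\ln\PP_\mu(\hR\ge\Delta_{\min}T/3)}{\ell}\le\sum_{i\in\cS(\lambda)}\frac{\E_\lambda N_i(T)}{\ell}\,D(\lambda_i,\mu_i)+o(1).
\end{equation}

For each $\lambda\in\Lambda$, choose a limit point $m$ from Lemma~\ref{lem:count} and increase one coordinate until the sum is $\max\{c,H(\lambda)\}$. This defines a rule $n$. Applying \eqref{eq:tail} along the chosen subsequence gives $\rho(\pi,\mu)\le V_n(\lambda,\mu)$ whenever $\lambda\in\cD(\mu)$. This proves Proposition~\ref{prop:converse}.

If $H(\lambda)\ge c$, the right side of \eqref{eq:tail} converges to $J(\lambda,\mu)$ along the full sequence. Taking the infimum over such decoys proves Theorem~\ref{thm:exact}(i).

For part~(ii), let $n$ favor an optimal arm $q$ of $\mu$. By part~(i) and Proposition~\ref{prop:upper}, it suffices to show that $V_n(\lambda,\mu)\ge\rho_c^*(\mu)$ for every decoy $\lambda$. This is immediate if $H(\lambda)\ge c$. Otherwise, note that $q\in\cS(\lambda)$. Raise $\lambda_q$ to the value $\lambda_q'<\lambda^*$ with $1/D(\lambda_q',\lambda^*)=n_q(\lambda)$, keeping the other entries. The new decoy $\lambda'$ has $w(\lambda')=n(\lambda)$, so $H(\lambda')=c$. Since $D(\lambda_q',\mu_q)\le D(\lambda_q,\mu_q)$, we obtain
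\begin{equation}\label{eq:raise}
V_n(\lambda,\mu)\ge J(\lambda',\mu)\ge\rho_c^*(\mu).
\end{equation}
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

For $z<\mu_2$, let $\psi(z)=D(z,\mu_1)/D(z,\mu_2)$. By \eqref{eq:three},
\[
\psi(z)=1+\frac{D(\mu_2,\mu_1)}{D(z,\mu_2)}+\big(\theta(\mu_1)-\theta(\mu_2)\big)\frac{\mu_2-z}{D(z,\mu_2)}.
\]
The second term increases strictly with $z$. The third is non-decreasing, by convexity of $D(\cdot,\mu_2)$. So $\psi$ is strictly increasing, with limit $\rho_0$ at $\inf I$.

Every decoy has $\lambda_1<\lambda^*\le\mu_2$. Arm~1 alone therefore contributes at least $\psi(\lambda_1)\ge\rho_0$ to its cost. The decoy $(z,\mu_2,\ldots,\mu_L)$ has cost $\psi(z)$ and satisfies $H>c^\dagger$. Letting $z\downarrow\inf I$ proves~(i).

For~(ii), we claim that every sequence of decoys with $J\to\rho_0$ has $\limsup H\le c^\dagger$. Along such a sequence, the contributions of all arms other than arm~1 tend to $0$. An arm of mean $\mu_2$ that lies in $\cS(\lambda)$ contributes at least $1$. Hence, eventually,
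\[
\lambda^*=\mu_2\qquad\text{and}\qquad\cS(\lambda)=\{1\}\cup\{i:\mu_i<\mu_2\}.
\]
Since $\psi(\lambda_1)\to\rho_0$, we have $\lambda_1\to\inf I$. If $\mu_i+\varepsilon\le\lambda_i<\mu_2$ for some $\varepsilon>0$, then arm $i$ contributes at least $D(\mu_i+\varepsilon,\mu_i)/D(\mu_i,\mu_2)>0$. So $\limsup\lambda_i\le\mu_i$ whenever $\mu_i<\mu_2$, and thus $\limsup w_i(\lambda)\le1/D(\mu_i,\mu_2)$. The claim follows.

Let $n$ be the proportional rule, so that $V_n=\max\{1,c/H\}J\ge\rho_0$. If $\rho_n(\mu)=\rho_0$, then some sequence of decoys has $J\to\rho_0$ and $\liminf H\ge c$. The claim forces $c\le c^\dagger$. For $c>c^\dagger$ we therefore have $\rho_n(\mu)>\rho_0$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:exact}(i) finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:klucb}}

Label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_L$. Fix $\varepsilon>0$ and points $z<a<\mu_2<b$ of $I$, with $b$ so close to $\mu_2$ that $1/D(\mu_2,b)\ge c$. In the instance
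\[
\lambda=(z,\mu_2,b,\mu_4,\ldots,\mu_L),
\]
arm~3 is the unique best arm and $H(\lambda)\ge c$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:few}
\E_\lambda N_1(T)/\ell\to1/D(z,b),\qquad\E_\lambda N_3(\Tfe)=o(\ell).
\end{equation}

Draw the rewards of each arm in advance, so that the $s$th pull of arm $i$ reveals its $s$th reward. Let $\bar X_{i,s}$ be the average of its first $s$ rewards. Put $s_1=\lceil(1+\varepsilon)\ell/D(z,a)\rceil$ and $s_3=\lceil\varepsilon\ell\rceil$. Define a measure $\QQ$ under which the rewards are independent, the first $s_1$ rewards of arm~1 have mean $z$, and the first $s_3$ rewards of arm~3 have mean $b$. All other rewards, and the policy's randomization, are distributed as under $\mu$. Consider the events
\begin{align*}
E_1&=\{N_1(\Tfe)\le s_1,\ N_3(\Tfe)\le s_3\},\\
E_2&=\{s_1D^+(\bar X_{1,s_1},a)>\ell+3\ln\ell\},\\
E_3&=\{sD^+(\bar X_{2,s},a)\le\ln\Tfe\text{ for all }s\ge1\},\\
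E_4&=\{\ln(\mathrm d\QQ/\mathrm d\PP_\mu)\le s_1D(z,\mu_1)+s_3D(b,\mu_3)+\varepsilon\ell\}.
\end{align*}
Whether $E_1$ occurs does not depend on the rewards of arm~1 after the first $s_1$, or on those of arm~3 after the first $s_3$. Thus $\QQ(E_1)=\PP_\lambda(E_1)$. By \eqref{eq:few}, Markov's inequality and $D(z,a)<D(z,b)$,
\[
\liminf_{T\to\infty}\QQ(E_1)\ge\varepsilon/(1+\varepsilon).
\]
The weak law of large numbers gives $\QQ(E_2)\to1$ and $\QQ(E_4)\to1$. Since $a<\mu_2$, the strong law shows that $\sup_ssD^+(\bar X_{2,s},a)$ is almost surely finite. Hence $\QQ(E_3)\to1$. The intersection $E$ of the four events therefore has $\liminf\QQ(E)>0$.

Let $T$ be large. On $E$, we have $U_2(t)\ge a$ throughout the RA phase, while $U_1(t)<a$ whenever $N_1(t-1)=s_1$. So arm~1 is pulled at most $s_1$ times in total, and $\hR>x_T$. By the definition of $E_4$,
\[
\PP_\mu(E)\ge\QQ(E)\exp\big(-s_1D(z,\mu_1)-s_3D(b,\mu_3)-\varepsilon\ell\big).
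\]
It follows that
\[
\rho(\pi,\mu)\le(1+\varepsilon)\frac{D(z,\mu_1)}{D(z,a)}+\varepsilon D(b,\mu_3)+\varepsilon.
\]
Let $\varepsilon\downarrow0$, then $a\uparrow\mu_2$, and take the infimum over $z$.\qed

\section{Proofs for Gaussian Rewards}\label{app:gauss}

Throughout this appendix, means are measured in units of $\sqrt{2/c}$, so that $D(a,b)=(a-b)^2/c$. Norms are Euclidean. For a decoy $\lambda$ and $i\in\cS(\lambda)$, put
\[
\delta_i=\mu_i-\lambda^*,\qquad u_i=1/(\lambda^*-\lambda_i).
\]
Then $w_i(\lambda)=cu_i^2$, $\ H(\lambda)=c\|u\|^2$, and
\begin{equation}\label{eq:J}
J=\sum_{i}(1+\delta_iu_i)^2 .
\end{equation}
A \emph{configuration} consists of a nonempty set of \emph{leaders} with a common mean $a<\mu^*$, together with numbers $u_i\ge0$ for the other arms. Its cost is \eqref{eq:J} with $\delta_i=\mu_i-a$. Decoys correspond to configurations with all $u_i>0$. By continuity, $\rho_c^*(\mu)$ is the infimum of the cost over configurations with $\|u\|\ge1$.

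\begin{lemma}\label{lem:spacing}
Sort the means in non-increasing order and let $d_k=\mu_k-\mu_{k+1}$. Suppose that $\mu_{k+1}<\mu_1$, that $h\in[0,1]$, and that $h\le\sum_{i:\mu_i<\mu_{k+1}}(\mu_{k+1}-\mu_i)^{-2}$. Then
\[
\rho_c^*(\mu)\le k-1+\big(1+d_k\sqrt{1-h}\big)^2 .
\]
\end{lemma}

\begin{proof}
Take as leaders the arms $i>k$ with $\mu_i=\mu_{k+1}$. Set $u_i=0$ for $i<k$ and $u_k=\sqrt{1-h}$. For the arms below the leaders set $u_i=1/|\delta_i|$, which costs nothing. Then $\|u\|\ge1$, and the cost is as stated.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

Consider a two-valued instance with scaled gap $\delta=\Delta\sqrt{c/2}$. If every bad arm is a leader, the cost is $L_{\mathrm g}+2\delta\sum_iu_i+\delta^2\|u\|^2$. Its minimum over $\|u\|\ge1$ is $L_{\mathrm g}-1+(1+\delta)^2$, attained at a coordinate vector. This proves~(i). If some bad arm is not a leader, the cost is at least $L_{\mathrm g}+1$. Equality holds when there is exactly one such arm, its coordinate is $1$, and all other coordinates are $0$. This proves~(ii).

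For~(iii), let $d=\min_kd_k$, which is $\sqrt{c/2}$ times the smallest unscaled spacing. Lemma~\ref{lem:spacing} with $h=0$ gives $\rho_c^*\le L+(1+d)^2$. The triangle inequality in \eqref{eq:J} gives $\sqrt{\rho_c^*}\ge d-\sqrt L$. Let $c\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}(i)}

By Proposition~\ref{prop:upper} and Theorem~\ref{thm:exact}(i), it suffices to find a continuous rule with $V_n(\lambda,\mu)\ge\rho_c^*(\mu)$ whenever $\lambda\in\cD(\mu)$. If $H(\lambda)\ge c$, every rule has this property. If $|\cS(\lambda)|=1$, the single suboptimal arm of $\lambda$ is optimal in $\mu$ and receives the whole surplus, so \eqref{eq:raise} applies. This settles $L=2$.

It remains to treat $L=3$, $|\cS(\lambda)|=2$ and $\|u\|<1$. Define
\[
n_i=cr_i^2,\qquad r_i=\tfrac12\Big(u_i+\sqrt{u_i^2+4\sigma u_i}\Big),
\]
where $\sigma>0$ is the unique value with $\|r\|=1$. This depends only on $\lambda$. The norm of $r$ is continuous in $(u,\sigma)$ and strictly increasing in $\sigma$, and $r=u$ at $\sigma=0$. Hence the rule is continuous, also across $\|u\|=1$. With $t_i=r_i/u_i\ge1$, we have
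\[
r_i(t_i-1)=\sigma,\qquad V_n(\lambda,\mu)=\sum_i(t_i+\delta_ir_i)^2 .
\]
Call the two arms $1$ and $2$, with $\delta_1>0$. In each of two cases we exhibit a configuration with the same leader, norm at least $1$ and cost at most $V_n$.

\emph{Case 1: $\delta_1+\delta_2\ge0$.} Use the coordinates $r$. They have norm $1$, and
\[
V_n-\sum_i(1+\delta_ir_i)^2=\sum_i(t_i^2-1)+2\sigma(\delta_1+\delta_2)\ge0 .
\]

\emph{Case 2: $g:=-\delta_2>\delta_1$.} Use the positive coordinates
\[
v_1=r_1+\frac{t_1-1}{\delta_1},\qquad v_2=\frac{1+|gr_2-t_2|}{g}\ \ge\ r_2-\frac{t_2-1}{g}.
\]
Then $(1+\delta_iv_i)^2=(t_i+\delta_ir_i)^2$ for both arms, so the cost equals $V_n$. Moreover,
\[
\|v\|^2\ge\|r\|^2+2\langle r,v-r\rangle\ge1+2\sigma\Big(\frac1{\delta_1}-\frac1g\Big)\ge1 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}(ii)}

For $y\ge1$, let $f(y)=\sqrt{1-y^{-2}}$ and $F(y)=\int_1^yf(x)\,\mathrm dx$. Both functions are increasing, and $F(\sec\vartheta)=\tan\vartheta-\vartheta$ for $0\le\vartheta<\pi/2$. The function $(\tan\vartheta-\vartheta)^{2/3}\cos^2\vartheta$ tends to $0$ at both ends of this interval. Its only interior critical point solves $\tan\vartheta=3\vartheta/2$. Hence
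\begin{equation}\label{eq:chi}
\chi=\max_{y\ge1}\ y^{-2}\big(\tfrac32F(y)\big)^{2/3}.
\end{equation}

\paragraph{Upper bound.} Let $n$ be the proportional rule. Fix $\varepsilon\in(0,1/6)$. Take any instance $\mu$, sorted in non-increasing order, and any decoy $\lambda$. Write $P=\rho_c^*(\mu)$ and $V=V_n(\lambda,\mu)=J\max\{1,\|u\|^{-2}\}$. We show that
\begin{equation}\label{eq:goal}
\sqrt{P/V}\le C_\varepsilon+\big((1-6\varepsilon)^{-2/3}\chi L^{1/3}\big)^{1/2},
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$. By Proposition~\ref{prop:upper}, this implies that the worst-case ratio of $\wfa(n)$ is at most $(\chi+o(1))L^{1/3}$.

Since $V\ge J\ge1$, we may assume that $J<\varepsilon P$ and that $P$ exceeds a large constant depending only on $\varepsilon$. Let $j$ be the first index with $\mu_j=\lambda^*$. Each earlier arm contributes at least $1$ to $J$, so $2\le j\le J+1\le2\varepsilon P$. Put $m=\min\{L,\lfloor(1-\varepsilon)P\rfloor\}$, which is at least $j$.

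\emph{Step 1: the arms near the leader are well separated.} For $j-1\le k\le\min\{m,L-1\}$, Lemma~\ref{lem:spacing} with $h=0$ gives
\begin{equation}\label{eq:sep}
d_k\ge\sqrt{P-k}-1\ge d:=\tfrac12\sqrt{\varepsilon P}.
\end{equation}
So $j$ is the only leader, and $|\delta_i|\ge d$ for all $i\ne j$. Also $|\delta_i|\ge(i-j)d$ for $j<i\le m$.

Put $b_i=|1+\delta_iu_i|$, so that $\|b\|^2=J$. Then $u_i\le b_i/d$ for $i<j$, and $u_i\le b_i/d+1/|\delta_i|$ for $i>j$. Define
\[
h(a)=\sum_{i>m}(a-\mu_i)^{-2}\qquad(a\ge\mu_m),
\]
which is finite by \eqref{eq:sep}. The triangle inequality gives $\|u\|\le\sqrt J/d+2/d+\sqrt{h(\mu_j)}$. Since $J\ge1$,
\begin{equation}\label{eq:ratio}
\sqrt{P/V}\le\|u\|\sqrt{P/J}\le6/\sqrt\varepsilon+\sqrt{P\,h(\mu_j)} .
\end{equation}
If $m=L$, then $h=0$ and \eqref{eq:goal} follows. From now on, let $m=\lfloor(1-\varepsilon)P\rfloor<L$.

\emph{Step 2: the remaining arms are far below the leader.} We have $h(\mu_m)<1$. Otherwise, Lemma~\ref{lem:spacing} with $k=m-1$ and $h=1$ would give $P\le m-1$. So $y(a)=h(a)^{-1/2}$ exceeds $1$ for $a\ge\mu_m$. By H\"older's inequality,
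\[
y'(a)=\frac{\sum_{i>m}(a-\mu_i)^{-3}}{\big(\sum_{i>m}(a-\mu_i)^{-2}\big)^{3/2}}\ge\frac1{\sqrt L}.
\]
Write $y_k=y(\mu_k)$. For $j\le k<m$, Lemma~\ref{lem:spacing} with $h=h(\mu_{k+1})$ gives $d_kf(y_{k+1})\ge\sqrt{P-k}-1$. Since $f$ is increasing,
\[
F(y_k)-F(y_{k+1})\ge f(y_{k+1})\frac{d_k}{\sqrt L}\ge\frac{\sqrt{P-k}-1}{\sqrt L}.
\]
Sum over $k$ and compare with an integral. Using $j\le2\varepsilon P$ and $P-m\le2\varepsilon P$, we get
\[
\sqrt L\,F(y_j)\ge\tfrac23\big[(P-j)^{3/2}-(P-m)^{3/2}\big]-P\ge\tfrac23(1-6\varepsilon)P^{3/2}.
\]
By \eqref{eq:chi}, it follows that $Ph(\mu_j)=P/y_j^2\le(1-6\varepsilon)^{-2/3}\chi L^{1/3}$. Substituting into \eqref{eq:ratio} proves \eqref{eq:goal}.

\paragraph{Lower bound.} Fix $1<y_-<y_+$, and set
\[
p=\big(\tfrac32[F(y_+)-F(y_-)]\big)^{2/3},\qquad P=\lfloor pL^{1/3}\rfloor,\qquad M=L-P,\qquad A=P^{1/4}.
\]
All limits below are as $L\to\infty$.

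\emph{Step 1: the instance.} The \emph{cluster} consists of the $M$ arms $i>P$, with $\mu_i=0$. The \emph{ladder} consists of the arms $k\le P$, with $\mu_k=\sqrt M\,y_k$. Its means are defined from the bottom up by
\[
y_P=y_-,\qquad d_k=\mu_k-\mu_{k+1}=\frac{\sqrt{P-k}+A}{f(y_{k+1})}\quad(1\le k<P).
\]
On $[y_-,\infty)$, the function $f$ is Lipschitz and bounded away from $0$. The steps $y_k-y_{k+1}$ are uniformly $O(L^{-1/3})$. Therefore
\[
F(y_1)-F(y_-)=(1+o(1))\sum_{k<P}f(y_{k+1})(y_k-y_{k+1})
=\frac{1+o(1)}{\sqrt M}\sum_{k<P}\big(\sqrt{P-k}+A\big)\to\tfrac23p^{3/2}.
\]
Hence $y_1\to y_+$.

\emph{Step 2: $\rho_c^*(\mu)\ge(1-o(1))P$.} Consider a configuration with $\|u\|\ge1$ and cost $J<P$. Leaders in the cluster would force $J\ge P$. So there is a single leader $j$, with $2\le j\le P$. Split $u$ into its ladder coordinates $u'$ and its cluster coordinates $u''$.

A cluster arm has $u_i\le(1+|1+\delta_iu_i|)/\mu_j$. Thus, uniformly in $j$,
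\[
\|u''\|\le\frac{\sqrt M+\sqrt P}{\mu_j}=\frac{1+o(1)}{y_j},\qquad\text{and so}\qquad\|u'\|\ge f(y_j)-o(1).
\]
For ladder arms, define $u_i^0=0$ if $i<j$ and $u_i^0=1/|\delta_i|$ if $i>j$. Since $d_k\ge A$ for $k<P$, we have $\|u^0\|\le2/A\to0$. By the definition of $d_{j-1}$ and $d_j$ and the monotonicity of $f$, every ladder arm $i\ne j$ has $|\delta_i|\ge\sqrt{P-j}/f(y_j)$. For such an arm,
\[
(1+\delta_iu_i)^2\ge\mathbf 1\{i<j\}+\delta_i^2(u_i-u_i^0)^2 .
\]
Summing over the ladder and using $f(y_j)\ge f(y_-)>0$ gives
\[
J\ge j-1+\frac{P-j}{f(y_j)^2}\,\|u'-u^0\|^2\ge j-1+(1-o(1))(P-j)\ge(1-o(1))P .
\]

\emph{Step 3: hiding the best arm.} Let $\lambda=(0,\mu_2,\ldots,\mu_L)$. For large $L$,
\[
\frac{H(\lambda)}c\le\frac{M+1}{My_-^2}+\frac2{A^2}<1 .
\]
Let $\pi$ be any fully saving policy, and let $n$ be its rule from Proposition~\ref{prop:converse}. The entries of $n(\lambda)$ sum to $c$. So one of the $M+1$ arms with $\lambda_i=0$, say $q$, has $n_q(\lambda)\le c/(M+1)$.

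Let $\mu'$ be $\lambda$ with entry $q$ raised to $\mu_1$. Then $\mu'$ is a permutation of $\mu$, so $\rho_c^*(\mu')=\rho_c^*(\mu)$. Also $\lambda\in\cD(\mu')$, and hence
\[
\rho(\pi,\mu')\le n_q(\lambda)D(0,\mu_1)\le\frac{\mu_1^2}{M+1}\le y_1^2 .
\]
These bounds do not depend on $\pi$, so $\liminf_{L\to\infty}\Gamma_L/L^{1/3}\ge p/y_+^2$. Let $y_-\downarrow1$ and maximize over $y_+$. By \eqref{eq:chi}, the resulting value is $\chi$.\qed

\end{document}
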